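# Gyro-Free Visual-Inertial Odometry at Arbitrary Scene Depths: Seven Well-Placed Optical-Flow Measurements Suffice under Persistent Excitation, and Six Never Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many optical-flow measurements are needed to recover the angular velocity and the velocity direction of a camera in *every* static scene. The flow is measured along fixed rays through a common center, at arbitrary finite ranges. An explicit set of seven rays in a closed hemisphere determines the motion in all cases. Every set of at most six rays admits two different motions with identical flows. The same count holds for relative pose from two calibrated views. For the seven rays, an iteration on the unit sphere, tuned from bounds on the speed-to-range ratios, converges almost globally and is robust to small noise. Combined with an accelerometer, the seven rays give a globally exponentially stable velocity and gravity observer that uses no gyroscope, provided the velocities are bounded and the velocity direction is persistently exciting. With six rays, no observer converges for all such motions and all ranges.

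## I. Introduction

Optical flow allows visual-inertial odometry (VIO) to be performed without a map. Bouazza, Berkane, Hua and Hamel [1] subtract the rotational flow with a gyroscope, compute the velocity direction by an iteration on the sphere, and pass it to a Riccati observer. That observer converges globally when the direction is persistently exciting. Later designs use the flow constraints directly [2], [3], and [3] handles sensor biases with a local guarantee. All of these global results need an exact angular velocity. Estimating it jointly with the velocity direction is left as future work in [1].

The obstacle to joint estimation is the scene. For a generic scene and motion, five flow vectors leave finitely many solutions and six leave one [4]; see [5] for recent solvers. On planes and on certain quadrics, called critical surfaces, different motions can produce the same flow however many points are observed [4], [6], [7]. The usual least-squares costs can also have spurious local minima [8]. A generic statement is of limited use to an observer, which needs a correct measurement throughout a trajectory, in surroundings that it does not choose.

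A wide field of view is known to help [9]. The closest earlier result is that of Brodsky, Fermüller and Aloimonos [10], who used the positivity of depth to show that a dense flow field on the whole sphere determines the motion in every scene. Thomas and Simoncelli [11] and Lim and Barnes [12] used the cancellation of rotation between opposite viewing directions, and [13] extends this idea to two views. To our knowledge, the smallest finite set of directions that works in every scene was not known. The question is directly relevant to vehicles that carry a few fixed flow sensors [14].

This paper shows that the number is seven. The contributions are the following.

1. Seven explicit rays determine the motion in closed form, for all finite ranges (Theorem 1).
2. An iteration on the sphere estimates both quantities with almost-global convergence, given bounds on the speed-to-range ratios (Theorem 2).
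3. The resulting gyro-free observer converges globally under the motion assumptions of [1], with no condition on the shape of the scene (Theorem 3).
4. Every set of at most six rays, and every finite set in an open hemisphere, is ambiguous (Theorem 4). An accelerometer and persistent excitation do not remove the ambiguity (Theorem 5).
5. Seven is also the exact number for finite displacements between two calibrated views (Theorem 6).

Section II fixes the notation and Section III states the problem. Section IV develops the estimator and the observer. Section V proves the lower bound, Section VI treats two views, and Section VII concludes.

## II. Preliminaries

### A. Mathematical notation

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, the unit sphere is $\mathrm S^2$, and $u^\times w=u\times w$. For $b\ne0$, let $\pi_b=I_3-bb^\top/|b|^2$. We set $\operatorname{sign}0=0$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A^+$ is the pseudoinverse. Define
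$$u\odot w=\tfrac12(uw^\top+wu^\top),\qquad\text{so that}\qquad \langle u\odot w,\pi_b\rangle=w^\top\pi_bu .$$

The middle eigenvalue $\lambda_2(S)$ of a symmetric $3\times3$ matrix is a continuous odd function of $S$. Two facts about it will be used.

**(F1)** If $\lambda_2(S)=0$, then $S=pp^\top-qq^\top=(p+q)\odot(p-q)$ for some $p,q\in\mathbb R^3$.

**(F2)** Let $S_0=b\odot b'$, with $b,b'$ independent, and let $m$ be a unit normal to both. The middle eigenvalue of $S_0$ is zero and simple, with eigenvector $m$. First-order perturbation therefore gives $\lambda_2(S+tS_0)\to m^\top Sm$ as $|t|\to\infty$, uniformly for bounded $S$.

We also use the Borsuk–Ulam theorem: every continuous odd map $\mathrm S^2\to\mathbb R^2$ has a zero.

### B. Relevant results on observability and stability

A bounded, piecewise continuous pair $(A(t),C(t))$ is *uniformly observable* if, for some $T>0$, its observability Gramians over the intervals $[t,t+T]$ have a common positive definite lower bound.

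**Lemma 1** (classical; see [15]). *Let $(A,C)$ be uniformly observable, and let $Q$, $D$ and $P(0)$ be constant positive definite matrices. The solution of*
$$\dot P=AP+PA^\top-PC^\top DCP+Q \tag{1}$$
*satisfies $p_mI\le P(t)\le p_MI$. The constants $p_m,p_M>0$ depend only on $Q$, $D$, $P(0)$, $T$, and the bounds on $A$, $C$ and the Gramian.*

## III. Problem Description

Let $R\in\mathbf{SO}(3)$ be the attitude of a vehicle. Its linear velocity $v$, angular velocity $\omega$, gravity vector $g$ and specific acceleration $a$, all expressed in the body frame, satisfy
$$\dot R=R\omega^\times,\qquad \dot v=-\omega\times v+a+g,\qquad \dot g=-\omega\times g .\tag{2}$$
An accelerometer measures $a$. There is no gyroscope.

**Assumption 1.** Optical flow is measured along known distinct directions $b_1,\dots,b_N\in\mathrm S^2$, called *rays*, which are fixed in the body frame and issue from its origin. At each instant, ray $i$ sees a stationary point at a range $r_i\in(0,\infty)$. The ranges are otherwise arbitrary functions of time.

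A *scene* is a list of ranges. The *axis* of a ray is the line $\mathbb Rb_i$, and we write $\pi_i=\pi_{b_i}$. Put $\eta=v/|v|$ and $\alpha_i=|v|/r_i$, with $\eta=0$ when $v=0$. The flow at ray $i$ is
$$f_i=-\alpha_i\pi_i\eta-\omega\times b_i .\tag{3}$$
Equivalently,
$$y_i:=f_i\times b_i=\alpha_i\,b_i\times\eta+\pi_i\omega .\tag{4}$$

**Definition 1.** A set of rays is *universal* if the flows (3) determine $(\eta,\omega)$ uniquely among all motions and all scenes.

The proposed layout is as follows.

**Definition 2.** A *seven-ray layout* consists of
$$b_1=e_1,\qquad b_2=e_2,\qquad b_3=-e_1,\qquad b_4=-e_2,$$
and an orthonormal basis $b_5,b_6,b_7$ whose nine coordinates are nonzero and whose third coordinates are positive.

One example is
$$b_5=\tfrac13(1,2,2)^\top,\qquad b_6=\tfrac13(-2,-1,2)^\top,\qquad b_7=\tfrac13(2,-2,1)^\top .$$
All seven rays lie in the closed hemisphere $e_3^\top b\ge0$. We call a vector *horizontal* if it is orthogonal to $e_3$; this term does not refer to gravity.

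## IV. Proposed Observer Design

Throughout this section, the rays form a seven-ray layout.

### A. Motion recovery from seven rays

For $u\in\mathbb R^3$, let $H(u)\in\mathbb R^{7\times3}$ be the matrix with rows $(\pi_iu)^\top$.

**Lemma 2.** *The matrix $H(u)$ has rank three for every $u\ne0$.*

*Proof.* Suppose that $\delta^\top\pi_iu=0$ for all $i$. Since $\pi_5+\pi_6+\pi_7=2I_3$, we have $\delta^\top u=0$. Hence $(b_i^\top\delta)(b_i^\top u)=0$ for all $i$. If $\delta\neq0$, the five axes lie in two planes, so three of them are coplanar. However, the determinant of any three of $e_1,e_2,b_5,b_6,b_7$ is, up to sign, either one or a coordinate of $b_5$, $b_6$ or $b_7$. None of these vanishes. ∎

Let $h>0$ be the minimum over $u\in\mathrm S^2$ of the smallest singular value of $H(u)$. The weights
$$\ell=(-1,-1,-1,-1,1,1,1)^\top$$
satisfy
$$\sum_i\ell_i\pi_i=-2e_3e_3^\top .\tag{5}$$
Define $\zeta=\sum_i\ell_i\alpha_ib_i$. This vector is unknown, but the positivity of the ranges gives
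$$\zeta_3=\sum_{j=5}^7\alpha_j\,e_3^\top b_j\ \ge\ \min_i\alpha_i .\tag{6}$$

**Theorem 1.** *Every seven-ray layout is universal.*

*Proof.* As in [11], [12], rotation cancels between opposite rays:
$$-(f_1+f_3)=(\alpha_1+\alpha_3)(0,\eta_2,\eta_3)^\top,\qquad -(f_2+f_4)=(\alpha_2+\alpha_4)(\eta_1,0,\eta_3)^\top .\tag{7}$$
Both vectors vanish exactly when $v=0$. In that case $\omega=\frac12(y_5+y_6+y_7)$.

Suppose that $v\ne0$. Then (7) gives the sign of $\eta_3$. If $\eta_3\neq0$, it also gives $\eta_1/\eta_3$ and $\eta_2/\eta_3$, and therefore $\eta$. If $\eta_3=0$, use (4) and (5):
$$\sum_i\ell_iy_i=\zeta\times\eta-2\omega_3e_3 .$$
The horizontal part of this vector is $\zeta_3\,e_3\times\eta$. It determines $\eta$ because $\zeta_3>0$.

Finally, $(\eta^\top y_i)_{i=1}^7=H(\eta)\omega$, which determines $\omega$ by Lemma 2. ∎

### B. Proposed algorithm

The closed form switches at $\eta_3=0$, so it is unsuitable for noisy data. The following iteration has no such switch.

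Given a trial direction $\hat\eta\in\mathrm S^2$, eliminate the rotation by least squares, as in [16], [17]:
$$d=(\hat\eta^\top y_i)_{i=1}^7,\qquad \hat\omega=H(\hat\eta)^+d,\qquad \varrho=d-H(\hat\eta)\hat\omega .\tag{8}$$
Instead of descending the gradient of $|\varrho|^2$, update the direction by
$$\sigma=\begin{bmatrix}\varrho_1-\varrho_3\\ \varrho_2-\varrho_4\\ \gamma\,\ell^\top\varrho\end{bmatrix},\qquad 
\hat\eta_{\rm next}=\frac{\hat\eta+\kappa\,\hat\eta\times\sigma}{|\hat\eta+\kappa\,\hat\eta\times\sigma|}.\tag{9}$$
Given bounds $0<\underline\alpha\le\bar\alpha$, choose
$$c_0=4+\frac4h,\qquad \gamma=2\Big(\frac{\underline\alpha}{c_0\bar\alpha}\Big)^2,\qquad \mu=\frac{\gamma\underline\alpha}2,\qquad \kappa=\frac{\mu}{36\bar\alpha^2},$$
and put $\chi=(1-\kappa\mu/2)^{1/2}<1$.

**Theorem 2.** *Suppose that $\underline\alpha\le\alpha_i\le\bar\alpha$ for all $i$. Let $(\hat\eta_k,\hat\omega_k)$ be the iterates of (8)–(9).*

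1. *With exact flows, the iterates converge geometrically to $(\eta,\omega)$ from every $\hat\eta_0\neq-\eta$.*
2. *Suppose that the stacked flow error has norm at most $\nu\le\mu/4$. Take $\hat\eta_0$ to be the direction of the measured vector $-(f_1+f_2+f_3+f_4)$. Then, for all $k$,*
$$|\hat\eta_k-\eta|\le\sqrt2\,\chi^k+\frac{5\nu}{\mu},\qquad |\hat\omega_k-\omega|\le\frac{\sqrt3\,\bar\alpha\,|\hat\eta_k-\eta|+\nu}{h}.\tag{10}$$

*Proof.* Consider exact flows first. Put $n=\eta\times\hat\eta$, let $n_{\rm h}$ be its horizontal part, and define $p_i=\alpha_ib_i^\top n$. Writing $H=H(\hat\eta)$, equation (4) gives
$$d=p+H\omega,\qquad \hat\omega-\omega=H^+p,\qquad \varrho=p-HH^+p,\qquad |p|\le\sqrt3\,\bar\alpha|n| .\tag{11}$$
Opposite rays have equal rows in $H$. Therefore
$$\sigma_1=(\alpha_1+\alpha_3)n_1,\qquad \sigma_2=(\alpha_2+\alpha_4)n_2 .$$
By (5),
$$\ell^\top\varrho=\zeta^\top n+2(e_3^\top\hat\eta)\,e_3^\top H^+p .$$
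The relation $\hat\eta^\top n=0$ and the Cauchy–Schwarz inequality give $|e_3^\top\hat\eta|\,|n|\le|n_{\rm h}|$. Also $|\zeta|\le(\sqrt2+\sqrt3)\bar\alpha$. It follows that
$$|\ell^\top\varrho-\zeta_3n_3|\le c_0\bar\alpha|n_{\rm h}| .$$
Using (6), Young's inequality and the value of $\gamma$, we obtain
$$n^\top\sigma\ \ge\ 2\underline\alpha|n_{\rm h}|^2+\gamma\underline\alpha n_3^2-\gamma c_0\bar\alpha|n_{\rm h}||n_3|\ \ge\ \mu|n|^2 .\tag{12}$$
Since $\gamma\le1/8$ and $|\ell^\top\varrho|\le\sqrt7|p|$, we also have $|\sigma|\le3\bar\alpha|n|$.

A flow error of norm at most $\nu$ changes $d$ and $\varrho$ by at most $\nu$, and $\sigma$ by at most $2\nu$. Let $V=1-\eta^\top\hat\eta$, so that $|n|^2=V(2-V)$. The normalization in (9) moves the vector by at most $\kappa^2|\sigma|^2/2$, and $\eta^\top(\hat\eta\times\sigma)=n^\top\sigma$. Hence
$$\begin{aligned}V_{\rm next}&\le V-\kappa\mu|n|^2+2\kappa\nu|n|+\kappa^2\big(9\bar\alpha^2|n|^2+4\nu^2\big)\\&\le V-\frac{\kappa\mu}2V(2-V)+\frac{5\kappa\nu^2}{\mu}.\end{aligned}\tag{13}$$

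If $\nu=0$ and $V_0<2$, then $V_k\le V_0\big(1-\frac{\kappa\mu}2(2-V_0)\big)^k$. Together with (11), this proves item 1.

For item 2, equation (7) shows that the initializing vector has inner product at least $2\underline\alpha-2\nu>0$ with $\eta$. Thus $V_0\le1$. Since $10\nu^2/\mu^2\le1$, inequality (13) preserves $V\le1$ and gives $V_k\le\chi^{2k}+10\nu^2/\mu^2$. The bounds (10) follow from $|\hat\eta-\eta|^2=2V$ and (11). ∎

**Remark 1.** For fixed $\underline\alpha$ and $\bar\alpha$, the rays need not be exactly opposite or orthogonal. For any nearby known layout, $\sigma$ is still linear in $n$, with coefficients that depend continuously on the rays. Inequality (12) then holds with $\mu/2$ in place of $\mu$, and item 1 remains valid.

### C. Body-frame velocity and gravity estimation

Define
$$A(\omega)=\begin{bmatrix}-\omega^\times&I_3\\0&-\omega^\times\end{bmatrix},\qquad C(\eta)=\begin{bmatrix}\pi_\eta&0\end{bmatrix}.$$
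The state $x=(v,g)$ satisfies $\dot x=A(\omega)x+(a,0)$ and $C(\eta)x=0$. We drive the Riccati observer of [1] with the visual estimates of both $\eta$ and $\omega$:
$$\dot{\hat x}=\hat A\hat x+(a,0)-K\hat C\hat x,\qquad K=P\hat C^\top D .\tag{14}$$
Here $\hat A=A(\hat\omega)$, $\hat C=C(\hat\eta)$, and $P$ solves (1) for the pair $(\hat A,\hat C)$.

**Assumption 2.** The signals $v$ and $\omega$ are continuous and bounded, and $v$ does not vanish. There are $T,\beta>0$ such that
$$\int_t^{t+T}\pi_{R(s)\eta(s)}\,ds\ \ge\ \beta I_3\qquad\text{for all }t\ge0 .$$

By [1, Lemma 2], Assumption 2 implies that $(A(\omega),C(\eta))$ is uniformly observable.

**Theorem 3.** *Let Assumptions 1 and 2 hold for a seven-ray layout, and put $\tilde x=x-\hat x$.*

1. *If the flows are exact and $(\hat\eta,\hat\omega)$ is computed as in Theorem 1, then $\tilde x=0$ is globally exponentially stable. The constants do not depend on the ranges.*
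2. *Suppose that $\underline\alpha\le\alpha_i(t)\le\bar\alpha$, and that the measured flows are piecewise continuous with error at most $\nu$. Compute $(\hat\eta,\hat\omega)$ at each instant by $k$ iterations, as in Theorem 2(2). There are $\varepsilon_0,c_1,c_2>0$ such that, whenever $\varepsilon:=\nu+\chi^k\le\varepsilon_0$, every solution satisfies*
$$|\tilde x(t)|\le c_1e^{-c_2t}|\tilde x(0)|+c_1\varepsilon .$$

*Proof.* In item 1, $(\hat A,\hat C)=(A,C)$; set $\varepsilon=0$. In item 2, the bounds (10) show that the two pairs differ by $O(\varepsilon)$, uniformly in time. Their Gramians over windows of fixed length then also differ by $O(\varepsilon)$. For small $\varepsilon_0$, Lemma 1 therefore applies to $(\hat A,\hat C)$ with uniform constants.

The error satisfies
$$\dot{\tilde x}=(\hat A-K\hat C)\tilde x+w,\qquad w=(A-\hat A)x+K(\hat C-C)x .$$
Since $x$ and $K$ are bounded, $|w|=O(\varepsilon)$. For $\mathcal L=\tilde x^\top P^{-1}\tilde x$, equation (1) gives
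$$\dot{\mathcal L}=-\tilde x^\top\big(\hat C^\top D\hat C+P^{-1}QP^{-1}\big)\tilde x+2\tilde x^\top P^{-1}w
\le-\frac{\lambda_{\min}(Q)}{p_M}\mathcal L+2|w|\sqrt{\mathcal L/p_m}.$$
Both claims follow by comparison. ∎

**Remark 2.** In item 1, $\omega$ is known exactly and the gravity error decays exponentially. These are the inputs required by the attitude observers of [1], [2], which can therefore be appended unchanged. If a gyroscope is present, its bias is obtained by subtraction.

## V. Necessity of Seven Measurements

The rays are now arbitrary. The first step reduces ambiguity to a condition on signs.

### A. A sign condition for ambiguity

**Definition 3.** A triple $(u,n,\delta)$ is *critical* if $u\in\mathrm S^2$ lies on no axis, $n\perp u$, $(n,\delta)\ne(0,0)$, and
$$\operatorname{sign}(\delta^\top\pi_iu)=\operatorname{sign}(b_i^\top n)\qquad\text{for all }i.\tag{15}$$

**Lemma 3.** *A finite set of rays that has a critical triple has one with $\delta\times u\neq0$. Fix such a triple and put $\eta'=u$. If $n=0$, put $\eta=u$. Otherwise, let $\eta\in\mathrm S^2$ be sufficiently close to $u$, with $\eta\times u$ a positive multiple of $n$. Then there are $\alpha_i,\alpha_i'>0$ such that*
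$$\alpha_i\pi_i\eta-\alpha_i'\pi_i\eta'=\delta\times b_i\qquad\text{for all }i.\tag{16}$$
*Consequently, for every $\omega$, the motions $(\eta,\omega)$ and $(\eta',\omega+\delta)$ produce the same flows in suitable scenes.*

*Proof.* If $\delta=0$, all rays are orthogonal to $n$, and $(u,0,n)$ is critical. If $\delta$ is a nonzero multiple of $u$, all signs in (15) are nonzero, so $\delta$ can be perturbed. This proves the first claim.

Expanding $\delta\times(\pi_i\eta\times\pi_i\eta')$ gives the classical critical-surface identity [4], [7]:
$$b_i^\top(\eta\times\eta')\;\delta\times b_i=(\delta^\top\pi_i\eta')\,\pi_i\eta-(\delta^\top\pi_i\eta)\,\pi_i\eta' .$$
If $b_i^\top n\ne0$, division gives (16). Both coefficients are positive by (15), because $\eta$ is close to $u$.

If $b_i^\top n=0$, then $\pi_i\eta$ is a positive multiple of $\pi_iu\neq0$. Moreover,
$$(\delta\times b_i)^\top(b_i\times u)=-\delta^\top\pi_iu=0,$$
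so $\delta\times b_i$ is parallel to $\pi_iu$. Every real number is a difference of two positive numbers, so (16) is again solvable. The last claim follows from (3). ∎

### B. Sets of at most six rays

**Theorem 4.** *Every set of at most six rays has a critical triple. So does every finite set contained in an open hemisphere. None of these sets is universal.*

A dimension count cannot prove this statement. The layout of Definition 2 works because it is special, so every special position of six rays has to be examined.

*Proof.* If $b_i^\top n>0$ for all $i$, then $(u,n,u)$ is critical for any unit $u\perp n$. This settles the hemisphere.

A critical triple remains critical when rays are removed. We may therefore take exactly six distinct rays and suppose, for contradiction, that they have no critical triple.

Call a symmetric matrix $S$ *invisible* if $\langle S,\pi_i\rangle=0$ for all $i$. Triples with $n=0$ give the following property.

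**(∗)** *If $u\odot\delta\ne0$ is invisible, then both $u$ and $\delta$ lie on axes.*

These two axes are distinct, since $b_j\odot b_j$ is not invisible.

**Step 1: every plane misses at least two axes.** Suppose that a plane with unit normal $m$ contains every axis except possibly $\mathbb Rb$. Choose $w\ne0$ orthogonal to $m$ and $b$. Then $m\odot w$ is invisible, so (∗) forces $m=\pm b$. In that case $w$ is an arbitrary vector of the plane and can be chosen off the axes, contradicting (∗).

Hence there are four, five or six axes.

**Step 2: four axes.** By Step 1, no three axes are coplanar. The invisible matrices form a space of dimension at least two. Since $\lambda_2$ is odd, it vanishes at a nonzero element of this space. By (F1) and (∗), we can label the axes by $b_1,\dots,b_4$ so that $S_0=b_1\odot b_2$ is invisible. Let $m$ be a unit normal to $b_1,b_2$.

After subtracting a multiple of $S_0$, a second invisible matrix has the form
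$$S=x_1b_1b_1^\top+x_2b_2b_2^\top+x_3mm^\top+m\odot w\neq0,\qquad w\perp m .$$
The conditions at $b_1$ and $b_2$ give $x_1=x_2=-x_3/|b_1\times b_2|^2$.

If $x_3=0$, then $S=m\odot w$. By (∗), $w$ is parallel to $b_1$ or $b_2$, say to $b_1$. Then $b_1\odot(m+tb_2)$ is invisible for every $t$, contradicting (∗).

Otherwise, change sign so that $x_3<0$. The form $S$ is positive definite on $m^\perp$, so $\lambda_2(S)>0$. By (F2), $\lambda_2(S+tS_0)\to x_3<0$ as $t\to\pm\infty$. This function therefore has two distinct zeros. At each zero, $S+tS_0=u\odot\delta$ with $(m^\top u)(m^\top\delta)=x_3\neq0$. By (∗), both matrices are multiples of $b_3\odot b_4$. This is impossible, because they are linearly independent.

**Step 3: five axes.** Exactly two rays are opposite, and no four axes are coplanar. Choose coordinates in which the opposite rays are $\pm e_3$. Write the other four as positive multiples of
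$$(\cos\varphi_j,\ \sin\varphi_j,\ z_j)^\top,\qquad j=1,\dots,4 .$$
For an angle $\varphi$, consider
$$n=(-\sin\varphi,\cos\varphi,0)^\top,\qquad u=(u_1\cos\varphi,\,u_1\sin\varphi,\,u_2)^\top,\qquad \delta=\delta_1n+\delta_2e_3 .$$
Both sides of (15) vanish at $\pm e_3$. With $s_j=\sin(\varphi_j-\varphi)$ and $c_j=\cos(\varphi_j-\varphi)$, direct expansion gives
$$F_j:=(1+z_j^2)\,\delta^\top\pi_ju=\begin{bmatrix}\delta_1&\delta_2\end{bmatrix}M_j\begin{bmatrix}u_1\\u_2\end{bmatrix},\qquad 
M_j=\begin{bmatrix}-s_jc_j&-z_js_j\\-z_jc_j&1\end{bmatrix},$$
and $\det M_j=-(1+z_j^2)s_jc_j$. The system
$$s_jF_j>0,\qquad j=1,\dots,4,\tag{17}$$
has no solution. Indeed, a solution could be perturbed so that $u$ lies on no axis, giving a critical triple.

*Claim. Fix an index $i$ and take $\varphi=\varphi_i$. At least one of the following holds.*

- **(A)** *The three numbers $\sin2(\varphi_j-\varphi_i)$, $j\ne i$, are nonzero and have a common sign $\epsilon_i$.*
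- **(B)** *The three matrices $M_j$, $j\neq i$, are linearly dependent.*

Suppose first that $s_{i'}=0$ for another index $i'$. The remaining indices $j,k$ have $s_js_k\ne0$. For $l=i,i'$,
$$c_lF_l=\delta_2(c_lu_2-z_lu_1).$$
The two linear forms in parentheses are independent, so both are positive on an open set of vectors $\bar u=(u_1,u_2)^\top$.

Assume that $M_j\bar u$ and $M_k\bar u$ are independent somewhere in this set. We can then choose $\delta$ with $s_jF_j>0$, $s_kF_k>0$ and $\delta_2\ne0$. Replacing $\varphi$ by $\varphi-t$ gives $s_l=c_l\sin t$ for $l=i,i'$. A small $t$ with the sign of $\delta_2$ therefore solves (17), which is impossible.

Hence $\det(M_j\bar u,M_k\bar u)$ vanishes identically. If either matrix is invertible, the two are proportional. If both are singular, then $c_j=c_k=0$, their first columns vanish, and they are again proportional. Thus (B) holds.

Suppose next that $s_j\ne0$ for all $j\ne i$, and that (B) fails. The three inequalities in (17) with $j\neq i$ have no common solution. Otherwise we could perturb $(u,\delta)$ to make $F_i\neq0$, and then perturb $\varphi$ to give $s_i$ the sign of $F_i$. Consequently, the nonempty open convex cone
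$$\mathcal O=\{X\in\mathbb R^{2\times2}:\ s_j\langle M_j,X\rangle>0\ \text{ for all }j\neq i\}$$
contains no singular matrix. Choose the sign in $\mathcal D=\pm\det$ so that $\mathcal D>0$ on $\mathcal O$. The quadratic form $\mathcal D$ has signature $(2,2)$.

Let $X_0$ span the common kernel of the three linear forms. Then $\mathcal O+\mathbb RX_0=\mathcal O$, so $\mathcal D(X_0)\ge0$. Equality would force $X_0$ to be $\mathcal D$-orthogonal to the open set $\mathcal O$, contradicting nondegeneracy. Thus $\mathcal D(X_0)>0$, and the $\mathcal D$-orthogonal complement of $X_0$ has signature $(1,2)$.

Fix $j\neq i$. Within this complement, the face $\langle M_j,X\rangle=0$ of the closure of $\mathcal O$ is a two-dimensional sector on which $\mathcal D\ge0$. A form of signature $(1,2)$ cannot vanish on a plane, so $\mathcal D(X)>0$ at some point $X$ of the sector. Hence $\mathcal D$ is positive definite on $\operatorname{span}(X_0,X)$, and $\langle M_j,\cdot\rangle$ vanishes on this plane. The latter means that the cofactor matrix of $M_j$ is $\mathcal D$-orthogonal to the plane. It follows that $\mathcal D(M_j)=\mathcal D(\operatorname{cof}M_j)<0$.

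The three determinants $\det M_j$ are therefore nonzero and have one sign. This is (A), and the claim is proved.

It remains to show that the four indices cannot all satisfy the claim. Any two indices satisfying (A) have opposite signs $\epsilon_i$. So at most two satisfy (A), and at least two satisfy (B).

Put $q_j=z_j(\cos\varphi_j,\sin\varphi_j)$. Two of these points coincide only if both are zero. Condition (B) for $i$ says that the three points
$$\big(q_j,\ \sin2(\varphi_j-\varphi_i)\big)\in\mathbb R^3,\qquad j\ne i,\tag{18}$$
lie on a line. All congruences below are modulo $\pi$.

*Case (a): the four points $q_j$ are not collinear.* Let indices 1 and 2 satisfy (B). Then $q_3=q_4=0$, and $0,q_1,q_2$ are not collinear. Indices 3 and 4 thus fail (B) and satisfy (A). But (B) for index 1 gives $\sin2(\varphi_3-\varphi_1)=\sin2(\varphi_4-\varphi_1)$. Hence $\epsilon_3=\epsilon_4$, a contradiction.

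In the remaining cases the $q_j$ are collinear. Since $(1+z_j^2)\pi_je_3=(-q_j,1)^\top$, some nonzero $w\odot e_3$ is invisible. By (∗), we can relabel and rotate so that $w=b_1$ and $\varphi_1=0$. Invisibility then reads
$$z_j\cos\varphi_j=z_1,\qquad j=1,\dots,4 .\tag{19}$$

*Case (b): $z_1\neq0$.* Here $q_j=z_1(1,t_j)$, where the $t_j=\tan\varphi_j$ are distinct. For $t=\tan\varphi$, we have $e^{2\mathrm i\varphi}=-1+2\mathrm i/(t+\mathrm i)$. The second divided difference of this function at the nodes $t_j$, $j\ne i$, is
$$\frac{2\mathrm i}{\prod_{j\ne i}(t_j+\mathrm i)}=-2\prod_{j\ne i}\big(e^{\mathrm i\varphi_j}\cos\varphi_j\big).$$
Multiplying by $e^{-2\mathrm i\varphi_i}$ and taking imaginary parts shows that (B) is equivalent to
$$3\varphi_i\equiv\varphi_1+\varphi_2+\varphi_3+\varphi_4 .\tag{20}$$
At most three indices satisfy (20). If three do, their angles are equally spaced modulo $\pi$. The three sines associated with the fourth index then sum to zero, so that index satisfies neither (A) nor (B).

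Thus exactly two indices satisfy (20). Their angles can be written as $\theta$ and $\theta+\pi/3$. The other two satisfy (A) with opposite signs, so their angles are $\theta-\theta_1$ and $\theta+\pi/3+\theta_2$, with $\theta_1,\theta_2\in(0,\pi/6)$. Equation (20) gives $\theta\equiv\pi/3+\theta_1-\theta_2$. All four angles then lie in $(\pi/6,5\pi/6)$ modulo $\pi$, contradicting $\varphi_1=0$.

*Case (c): $z_1=0$.* By (19), each $b_j$ is horizontal or has $\varphi_j\equiv\pi/2$. Since no four axes are coplanar, we can assume that $b_4$ is not horizontal and that $b_2$ is horizontal with $\sin2\varphi_2\ne0$. Because $\varphi_4-\varphi_1\equiv\pi/2$, no index satisfies (A). All four therefore satisfy (B).

If $b_3$ is not horizontal, the points (18) for $i=1$ are $(0,\sin2\varphi_2)$, $(q_3,0)$ and $(q_4,0)$. They are not collinear. Hence $b_1,b_2,b_3$ are horizontal, and (B) gives
$$\varphi_j+\varphi_k-2\varphi_i\equiv\pi/2\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
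Adding the three relations yields $0\equiv3\pi/2$, a contradiction.

**Step 4: six axes.** By Step 1, no five axes are coplanar. For $\alpha\in(0,\infty)^6$, the linear space
$$E=\{(S,n):\ S=S^\top,\ \ \langle S,\pi_k\rangle=\alpha_kb_k^\top n\ \text{ for all }k\}$$
has dimension at least three. We will find in $E$ a solution of
$$\lambda_2(S)=0,\qquad n^\top Sn=0,\qquad n\neq0 .\tag{21}$$
The rays span $\mathbb R^3$, so such an $S$ is nonzero. By (F1), $S=u\odot\delta$. After exchanging and rescaling the factors, $u\in\mathrm S^2$ and $u\perp n$. The triple $(u,n,\delta)$ is then critical, provided that $u$ lies on no axis.

The following observation governs the choice of $\alpha$. "Generic" means outside a proper algebraic subset, and the *support* of a subspace $\Xi\subset\mathbb R^6$ is the set of coordinates that do not vanish on it.

*Observation. Fix $i$. Suppose that the coordinates $k\neq i$ have rank at least two on $\Xi$, and that the rays in the support of $\Xi$ do not lie in one plane through $b_i$. Then, for generic $\alpha$, the conditions*
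$$n\perp b_i,\qquad \sum_k\xi_k\alpha_kb_k^\top n=0\quad\text{for all }\xi\in\Xi\tag{22}$$
*force $n=0$.*

To prove this, partition the support, with $i$ removed, in two ways: by proportionality of the coordinates on $\Xi$, and by coplanarity with $b_i$. Each partition has at least two classes, so some pair $j,k$ is separated by both. When $\alpha$ is the indicator vector of $\{j,k\}$, conditions (22) make $n$ orthogonal to the basis $b_i,b_j,b_k$. Some maximal minor of (22) is therefore a nonzero polynomial in $\alpha$.

Apply the observation to the space $\Xi$ of linear relations among the five vectors $\pi_kb_i$, $k\ne i$. Its dimension is at least two. A plane through $b_i$ contains at most three other axes, and their vectors $\pi_kb_i$ are pairwise independent. They carry at most one relation, so the hypotheses hold. Any $(b_i\odot\delta,n)\in E$ with $n\perp b_i$ satisfies (22). Hence, for generic $\alpha$, every solution of (21) has $u$ off the axes and gives a critical triple.

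To solve (21), apply the Borsuk–Ulam theorem to
$$(S,n)\longmapsto\big(\lambda_2(S),\ n^\top Sn\big)$$
on the unit sphere of a three-dimensional subspace of $E$. This map is odd, so it has a zero. If $n\ne0$ there, we are done.

Otherwise, (F1) and (∗) give an invisible matrix that we can label $S_0=b_1\odot b_2$. Let $m$ be a unit normal to $b_1,b_2$. Invisible matrices correspond bijectively, through $S\mapsto(\operatorname{tr}S)I_3-S$, to quadratic forms vanishing on the axes. Six projective points with no five collinear lie on at most one conic. The invisible space is therefore $\mathbb RS_0$, and the $\pi_k$ span $S_0^\perp$. Since $mm^\top\in S_0^\perp$, the space
$$\Xi=\Big\{\xi\in\mathbb R^6:\ \sum_k\xi_k\pi_k\in\mathbb R\,mm^\top\Big\}$$
has dimension two.

We check the hypotheses of the observation for $i=1$; the case $i=2$ is symmetric. The rank condition holds because $\pi_1\notin\mathbb R\,mm^\top$. Suppose that the support lies in a plane through $b_1$. This plane contains two other axes. Their vectors $\pi_kb_1$ span it and are orthogonal to $b_2$, so the plane is $b_2^\perp$. Choose $\xi\in\Xi$ with $\sum_k\xi_k\pi_k=mm^\top$. Evaluating at $b_2$ gives $\sum_k\xi_k=0$, whereas taking traces gives $2\sum_k\xi_k=1$. This is impossible.

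We can thus choose $\alpha$, still generic in the earlier sense, so that on $E$,
$$m^\top Sm=0\ \ \text{and}\ \ n^\top S_0n=0\quad\Longrightarrow\quad n=0 .\tag{23}$$
Take a two-dimensional subspace of $E$ that does not contain $(S_0,0)$. On its unit circle, $n\neq0$. The linear form $m^\top Sm$ vanishes somewhere on the circle, so $n^\top S_0n$ is not identically zero, by (23). The odd function
$$t=-\frac{n^\top Sn}{n^\top S_0n}$$
is a ratio of analytic functions. It extends continuously to the whole circle, with values in $\mathbb R\cup\{\infty\}$.

By (F2), $\lambda_2(S+tS_0)$, interpreted as $m^\top Sm$ when $t=\infty$, is continuous and odd on the circle. It therefore has a zero. At this zero, $t$ is finite by (23). The pair $(S+tS_0,n)\in E$ solves (21), which gives a critical triple and the final contradiction.

Non-universality follows from Lemma 3. ∎

**Remark 3.** Theorems 1 and 4 show that the seven-ray layout is minimal both in the number of measurements and in the aperture of a circular field of view containing it.

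### C. Consequence for observers

An observer could conceivably resolve an instantaneous ambiguity by using the accelerometer and its past measurements. The next result excludes this.

**Theorem 5.** *Consider at most six rays, or any finite set of rays in an open hemisphere. There are two trajectories satisfying Assumptions 1 and 2, with the same gravity magnitude and with constant ranges, whose flows and accelerometer outputs agree for all time but whose body-frame velocities are different constants. No observer using these measurements converges on both.*

*Proof.* Take $\eta,\eta',\delta$ from Theorem 4 and Lemma 3, and rescale (16) so that $|\delta|=1$. Let $v$ and $v'$ be any positive multiples of $\eta$ and $\eta'$, and let $\omega'=\omega+\delta$. The ranges $|v|/\alpha_i$ and $|v'|/\alpha_i'$ give equal flows.

Let $g_0$ be the gravity magnitude. Constant $v$ and $\omega\neq0$ solve (2) with $g=\pm g_0\,\omega/|\omega|$ and $a=\omega\times v-g$. This is a helical motion about the gravity direction, and it satisfies Assumption 2 if $\omega\times v\ne0$. It remains to arrange that
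$$\Delta:=\omega'\times v'-\omega\times v=g'-g .\tag{24}$$

Suppose that $\det(\delta,\eta,\eta')=0$. Since $\eta$ is close to $\eta'$, we have $\delta\times\eta=c\,\delta\times\eta'\ne0$ with $c>0$. Take
$$\omega=\delta,\qquad \omega'=2\delta,\qquad v=2\eta,\qquad v'=c\eta',\qquad g=g' .$$
Then (24) holds, $v\ne v'$, and both motions are persistently exciting.

Suppose now that $\det(\delta,\eta,\eta')\neq0$. Use right-handed orthonormal coordinates with $e_1=\delta$, and put
$$\omega=ce_2-\tfrac12e_1,\qquad \omega'=ce_2+\tfrac12e_1,\qquad \bar v=\tfrac12(v+v'),\qquad w=v'-v .$$
Then
$$\Delta=(cw_3,\ -\bar v_3,\ \bar v_2-cw_1)^\top .$$

- If $\delta$ is not orthogonal to both $\eta$ and $\eta'$, choose the speeds so that $w_1\neq0$, and choose $e_2$ so that $\bar v_3=0$. Then $\bar v_2w_3=\det(\delta,v,v')\ne0$. With $c=\bar v_2/w_1$, the vector $\Delta$ is a nonzero multiple of $\omega'-\omega$.
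- If $\delta$ is orthogonal to both, choose equal speeds, $e_2$ parallel to $w$, and $c=1$. Then $\Delta=-\bar v_3e_2$ is a nonzero multiple of $\omega'+\omega$.

Since $|\omega|=|\omega'|$, the signs of $g$ and $g'$ can be chosen so that $g'-g$ is a positive multiple of $\Delta$. Multiplying both speeds by one positive factor gives (24). In both cases, $v$ and $v'$ have nonzero third coordinates while $\omega$ and $\omega'$ do not, so Assumption 2 holds. Finally, $v\neq v'$ because $\eta\ne\eta'$. ∎

## VI. Relative Pose from Two Views

A real camera measures displacements between frames. This section shows that the count is the same without any small-motion approximation.

The first view sees the points $Y_i=b_i/\rho_i$, with $\rho_i>0$. The second view has orientation $R_1$ and center $c$, distinct from these points. It measures the bearings $R_1^\top(Y_i-c)/|Y_i-c|$. The *relative pose* consists of $R_1$ and of $c$ up to a positive factor.

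For $R=\exp(\psi\,\delta^\times)$ with $|\delta|=1$, and for $b\in\mathrm S^2$, Rodrigues' formula gives
$$\det(c,b,Rb)=\delta^\top\pi_b\big(\sin\psi\;c-(1-\cos\psi)\,\delta\times c\big).\tag{25}$$

**Theorem 6.** *If the first-view rays form a seven-ray layout, the second-view bearings determine the relative pose for every scene and every displacement. For every set of at most six first-view rays, two different relative poses produce identical bearings in suitable scenes.*

*Proof.* Compare $(R_1,c,\rho)$ with $(R_1',c',\rho')$, and put $R=R_1R_1'^\top$ and $w=Rc'$. The bearings agree exactly when
$$Rb_i-\rho_i'w=\theta_i(b_i-\rho_ic)\qquad\text{for some }\theta_i>0 .\tag{26}$$

*Seven rays.* The opposite pairs give $\operatorname{span}(Re_k,w)=\operatorname{span}(e_k,c)$ for $k=1,2$.

Suppose that $c$ is not horizontal. These two planes meet in $\mathbb Rc$, so $w$ is parallel to $c$. Adding (26) for $i=1,3$ shows that $w$ is a positive multiple of $c$. Hence $\pi_cRb_i=\theta_i\pi_cb_i$, and $\det(c,b_i,Rb_i)=0$ for all $i$. By (25) and Lemma 2,
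$$\sin\psi\;c=(1-\cos\psi)\,\delta\times c .$$
The two sides are orthogonal, so both vanish. Thus $R$ is the identity or a half-turn about $c$. The half-turn contradicts $\theta_i>0$.

Suppose that $c$ is horizontal, possibly zero. Then $Re_1$, $Re_2$ and $w$ are horizontal. The third coordinates of (26) for $j=5,6,7$ give $Re_3=e_3$ and $\theta_j=1$. Hence
$$(R-I_3)b_j=\rho_j'w-\rho_jc,\qquad j=5,6,7 .$$
Multiply by $e_3^\top b_j>0$ and sum over $j$. The left side becomes $(R-I_3)e_3=0$, so $w$ is a positive multiple of $c$. Then $R-I_3$ has rank at most one, which forces $R=I_3$. In both cases the poses agree.

*At most six rays.* Take a critical triple and $\eta,\eta'$ as in Lemma 3, with $|\delta|=1$. We construct $R=I_3+\psi\delta^\times+O(\psi^2)$, for small $\psi>0$, and positive numbers $\rho_i',\beta_i=O(\psi)$ such that
$$\pi_iRb_i=\rho_i'\pi_iw-\beta_i\pi_ic .\tag{27}$$
Equation (26) then holds with $\theta_i=1+O(\psi)$ and $\rho_i=\beta_i/\theta_i$, while $R\ne I_3$.

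If $n=0$, take $R=\exp(\psi\delta^\times)$ and $w=c$, where $c-\tan(\psi/2)\,\delta\times c=u$. By (25), $\pi_iRb_i$ is parallel to $\pi_ic$, which is close to $\pi_iu\neq0$. Hence (27) is solvable.

If $n\neq0$, take $w=\eta$ and $c=\eta'$. For rays with $b_i^\top n\ne0$, equation (27) has the unique solution
$$(\rho_i',\beta_i)=\psi(\alpha_i,\alpha_i')+O(\psi^2),$$
which is positive. If no ray lies in $n^\perp$, take $R=\exp(\psi\delta^\times)$.

For a ray in $n^\perp$, condition (15) gives $\delta\in\operatorname{span}(n,b_i)$. Write $\delta=\delta'+\delta''$, with $\delta'$ parallel to $n$ and $\delta''$ parallel to $b_i$. If $n^\perp$ contains two axes, then $\delta''=0$. The choice $R=\exp(\psi\delta'^\times)\exp(\psi\delta''^\times)$ therefore keeps all these rays in $n^\perp$. For each of them, $\pi_iRb_i$ is parallel to $\pi_iu$, and (27) is solvable as in Lemma 3. ∎

## VII. Conclusions

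For fixed central rays and arbitrary finite ranges, seven is the smallest number of measurements that determines the camera motion, up to translation scale, in every static scene. This holds both for optical flow and for two calibrated views. For the proposed layout, the joint estimation problem raised in [1] has a closed-form solution and, given bounds on the speed-to-range ratios, an almost globally convergent iteration. Under bounded and persistently exciting motion, the seven rays can replace the gyroscope in a globally exponentially stable velocity and gravity observer. No set of six rays can do so.

The positive results require a full hemispherical field of view and valid flow along all seven rays. The gains in Theorem 2 are conservative, and no simulation or experiment is reported. It remains open to find the layout with the smallest noise amplification, and the smallest number of rays when some measurements are missing or corrupted.
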